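# The best prior for predicting a binary sequence under the square loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayes algorithms that put a prior on the biased coins and predict with the posterior mean. We measure their regret against the best coin on the worst binary sequence of length $T$. Freund conjectured that, for the square loss, all of them are worse than the exponential weights algorithm, and he left the calculation of the best prior open.

We show that the smallest regret of any prior, even one that depends on $T$, is $\frac14\ln T+C_B+o(1)$, where $C_B\approx-0.14$ is an explicit constant. Exactly one fixed prior attains this value, and we give its density in closed form. It follows that every Bayes algorithm exceeds the min-max regret by at least $\frac14\ln\ln T-O(1)$. Freund's conjecture is true for large $T$ if exponential weights uses Vovk's prediction rule, and false if it uses the rule displayed in Freund's paper. Among symmetric priors, we also solve the problem for a class of symmetric proper losses, including a family that connects the square loss to the log loss.

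## 1 Introduction

This paper determines how well a Bayesian who believes in biased coins can predict a sequence that need not come from one.

The bits $x_1,\dots,x_T$ are revealed in order. Before each bit, an algorithm announces $p_t\in[0,1]$, and it then pays $(x_t-p_t)^2$. Its *regret* is its total loss minus that of the best constant prediction. Its *worst-case regret* is the maximum of the regret over all $2^T$ sequences. A *Bayes algorithm* puts a prior on the bias of a coin, updates it with the Bernoulli likelihood, and announces the posterior mean. We require only that the prior give positive mass to $(0,1)$, so that the posterior is always defined.

For the log loss the choice of prior is well understood. Freund [2] showed that Jeffreys' prior is within an additive constant of the min-max regret. Xie and Barron [12] removed the constant by a modification that depends on $T$.

For the square loss, Freund proved a bound of $\frac14\ln T+O(1)$ for the exponential weights algorithm (EW) with the uniform prior. He gave a class of three coins on which EW beats every Bayes algorithm, and he conjectured that a gap remains for the class of all coins. The obstacle he identified was the calculation of the optimal prior [2, Section 7 and Appendix D].

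The closest later work is that of Takimoto and Warmuth [9]. In our units, they proved that the min-max regret for outcomes in $[0,1]$ is $\frac14(\ln T-\ln\ln T)+o(1)$. They also showed that a one-parameter family of linear rules has regret $\frac14\ln T-O(1)$ whatever the parameter. On binary sequences these rules are the Bayes algorithms with symmetric Beta priors. Thus Bayes and EW cannot be separated by the leading term. Other priors give nonlinear rules, and the analysis of [9] does not say whether one of them gains the term $-\frac14\ln\ln T$.

Lower bounds that hold for all priors were proved by Ryabko [7], but for the log loss and specially constructed classes of processes. The bounds of Frongillo et al. [3] cover all proper losses, but determine the regret only up to multiplicative factors.

We prove that, for the square loss,

$$\inf_{\text{priors}}\ \text{worst-case regret}=\tfrac14\ln T+C_B+o(1),\qquad -0.144<C_B<-0.140. \tag{1}$$

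The infimum is taken separately for each $T$, and includes discrete, singular and asymmetric priors. The value (1) is attained by the density that is symmetric about $1/2$ and proportional to

$$p^{-5/8}(1-p)^{-7/8}\exp\left(-\frac1{8(1-p)}\right),\qquad \tfrac12\le p<1. \tag{2}$$

Every sequence of priors that attains (1) converges weakly to this density. It has modes at $1/6$ and $5/6$, and it vanishes to infinite order at the endpoints, where Jeffreys' prior is unbounded.

The exact constant decides the conjecture. At each step EW may choose its prediction from an interval. With Vovk's choice, its regret is at most $\frac14\ln T-0.146$ for large $T$, which beats every Bayes algorithm. With the choice in Equation (12) of [2], it is worse than the prior (2). The square-loss proofs use a few numerical evaluations of explicit expressions, which are listed in the appendices.

Section 2 defines the prior for a class of losses and states the general theorem. Section 3 finds the worst sequences and proves the upper bound. Section 4 contains the lower bound, which is the main argument. Sections 5 and 6 treat the square loss and the comparison with EW, and Section 7 lists open problems.

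## 2 The algorithm

From here on the outcomes are $x=\pm1$. A coin is described by its mean $\theta\in[-1,1]$, and predictions also lie in $[-1,1]$. A *state* $(t,S)$ consists of the number of outcomes so far and their sum. We write $m=S/t$.

We use the standard integral form of a symmetric proper loss (see [8]). The prediction $p$ pays $L(xp)$, where

$$L(p)=\int_p^1\frac{\kappa(s)}{1+s}\,ds$$

and $\kappa$ is even. The best constant prediction is $m$. The log loss has $\kappa=1$. The loss $(x-p)^2$ has $\kappa(s)=2(1-s^2)$. We call it the square loss below; **it is four times the loss of the introduction**.

Put $c=\kappa(0)$, and define the probability density

$$\omega(\theta)\ \propto\ \frac1{\sqrt{1-\theta^2}}\exp\left(-\frac12\int_0^{|\theta|}\left(\frac c{\kappa(s)}-1\right)\frac{ds}{1-s}\right). \tag{3}$$

For the log loss this formula gives Jeffreys' prior. Our theorems assume two conditions.

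1. The function $\kappa$ is continuous on $[-1,1]$, continuously differentiable on $(-1,1)$, and strictly decreasing on $[0,1]$, with $\kappa(1)=0$.
2. The function $z\mapsto\kappa(z)^{-1}\int_z^1\omega$ is nonincreasing on $[0,1)$ and tends to $0$ as $z\to1$.

Condition 1 implies that $\omega$ is bounded, decreases near $1$, and vanishes there faster than any power of $1-\theta$. Appendix A verifies both conditions for $\kappa=c(1-s^2)^\gamma$ with $0<\gamma\le1$. These losses belong to the Beta family of [1]. They include the square loss and approach the log loss as $\gamma\to0$.

For a prior $\mu$, which need not be normalized, let

$$A(t,S)=\int(1+\theta)^{(t+S)/2}(1-\theta)^{(t-S)/2}\,d\mu(\theta).$$

The Bayes prediction $p$ at $(t,S)$ satisfies

$$1+xp=A(t+1,S+x)/A(t,S). \tag{4}$$

If $v$ is the posterior variance, then the prediction after the outcome $\pm1$ is $p_\pm=p\pm v/(1\pm p)$. We denote the worst-case regret by $R(\mu,T)$.

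At the balanced states we put

$$A_k=A(2k,0),\qquad Y_k=\ln\frac{A_k}{A_{k+1}},\qquad M_k=1-e^{-Y_k}.$$

Thus $M_k$ is the posterior mean of $\theta^2$ at $(2k,0)$. By the Cauchy–Schwarz inequality $(A_k)$ is log-convex, so $Y_k$ and $M_k$ are nonincreasing, and

$$M_k\le Y_k\le\frac{\ln(A_0/A_{k+1})}{k+1}. \tag{5}$$

For the prior $\omega$ we write $A^*(t,S)$, $Z_k$, $Y_k^*$ and $M_k^*$ in place of $A(t,S)$, $A_k$, $Y_k$ and $M_k$. Define

$$f(y)=\int_0^y\kappa(1-e^{-s})\,ds,\qquad F^*=-\sum_{k\ge0}\big(cY_k^*-f(Y_k^*)\big),\qquad C^*=F^*-c\ln\big(\sqrt{2\pi}\,\omega(0)\big). \tag{6}$$

Laplace's method gives $Z_k\sim\omega(0)\sqrt{\pi/k}$. Since $0\le cy-f(y)=O(y^2)$, the series converges by (5).

**Theorem 1** *Under conditions 1 and 2,*

$$\inf_{\mu\ \mathrm{symmetric}}R(\mu,T)=\frac c2\ln T+C^*+o(1).$$

*If symmetric probability measures $\mu_T$ satisfy $R(\mu_T,T)\le\frac c2\ln T+C^*+o(1)$, then $\mu_T$ converges weakly to $\omega$.*

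## 3 The worst sequences

A *pair* consists of two opposite outcomes, in either order. A *run* is a possibly empty string of equal outcomes. Lewi, Kaplan and Mansour [6] used an exchange argument to show that pairs followed by a run are the worst sequences for Thompson sampling with the uniform prior and the zero-one loss. Their idea also works here, for every symmetric prior.

**Lemma 1** *For a symmetric prior, any sequence can be reordered into pairs followed by a run without decreasing its regret.*

**Proof:** At a state with $S\ge1$, symmetry gives $0\le p_-\le p\le p_+$. The loss on $(+1,-1)$ minus the loss on $(-1,+1)$ is

$$\int_p^{p_+}\frac{\kappa(s)}{1-s}\,ds-\int_{p_-}^p\frac{\kappa(s)}{1+s}\,ds.$$

By (4), $(1+p)(1-p_+)=(1-p)(1+p_-)$, so the two integrals would be equal if $\kappa$ were constant. As $\kappa$ decreases, the difference is at most zero.

We may therefore replace $(+1,-1)$ by $(-1,+1)$ at such a state, and do the opposite when $S\le-1$. Each exchange reduces $\sum_t|S_t|$. When no exchange is possible, $|S_t|$ keeps increasing once it reaches $2$. ■

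Let $e_k+2L(0)$ be the loss on a pair that starts at $(2k,0)$, taken in the worse of its two orders. The regret on $n$ such pairs is $\sum_{k<n}e_k$. For a symmetric prior the two predictions are $0$ and $\pm M_k$, so

$$e_k=L(-M_k)-L(0)=f(Y_k). \tag{7}$$

For the square loss and an arbitrary prior, let $\bar p_k$ be the prediction at $(2k,0)$. The formula for $p_\pm$ gives

$$e_k=2M_k+\left(\frac{M_k-\bar p_k^{\,2}}{1-|\bar p_k|}\right)^2,\qquad\text{whereas}\qquad f(Y_k)=2M_k+M_k^2. \tag{8}$$

The next lemma is a form of the classical majorization argument [4]. Let $\sigma$ be the measure on $(0,\infty)$ with $\sigma((s,\infty))=\kappa(1-e^{-s})$. Its mass is $c$. For any sequence $a$ with values in $(0,\infty]$, put

$$F_n(a)=\int\min_{0\le k\le n}(ks+\ln a_k)\,d\sigma(s),\qquad F(a)=\int\inf_{k\ge0}(ks+\ln a_k)\,d\sigma(s).$$

**Lemma 2** *If $a$ is finite, nonincreasing and log-convex, then*

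$$F_n(a)=\sum_{k<n}f\left(\ln\frac{a_k}{a_{k+1}}\right)+c\ln a_n, \tag{9}$$

*and $F_n(a)\to F(a)$. In particular $F(Z)=F^*$. Any sequence with $a_k\ge Z_k$ for all $k$ has $F(a)\ge F^*$, with equality only if $a=Z$.*

**Proof:** We have $f(y)=\int\min(y,s)\,d\sigma(s)$. If the numbers $y_k=\ln(a_k/a_{k+1})$ are nonincreasing, then

$$\sum_{k<n}\min(y_k,s)+\ln a_n=\min_{k\le n}(ks+\ln a_k).$$

Integrating gives (9), and monotone convergence gives the limit.

The functional $F$ is clearly monotone. The sequence $Z$ is strictly log-convex, so each $k$ is the unique minimizer of $ks+\ln Z_k$ on some interval of values of $s$. That interval has positive $\sigma$-measure, which proves the statement about equality. ■

We next show that $\omega$ is an equalizer: its regret grows at the same rate during the run as during the pairs.

**Lemma 3** *Let $w$ be an even, bounded density that is positive and continuously differentiable on $(-1,1)$, with $w'$ integrable. Put $\eta_w(m)=2m-(1-m^2)w'(m)/w(m)$. Fix $\epsilon>0$. As $t\to\infty$, uniformly for $|m|\le1-\epsilon$, the prediction is*

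$$p=m-\frac{\eta_w(m)+o(1)}t, \tag{10}$$

*and the outcome $+1$ increases the regret by*

$$\frac{\kappa(m)\,(2\eta_w(m)+1-m)}{2(1+m)\,t}+o(1/t). \tag{11}$$

**Proof:** Integration by parts (Stein's identity for the Beta distribution) gives

$$(t+2)p=S+E\big[(1-\theta^2)w'(\theta)/w(\theta)\big], \tag{12}$$

where $E$ is the posterior expectation. This expectation is the ratio of the averages of $(1-\theta^2)w'$ and of $w$ under the normalized likelihood. The normalized likelihood tends to zero uniformly outside any neighborhood of $m$, and (10) follows.

The derivative of $\min_p[aL(p)+bL(-p)]$ with respect to $a$ is $L\big((a-b)/(a+b)\big)$. Hence the loss of the best coin increases by

$$\int_0^1L\left(m+\frac{s(1-m)}{t+s}\right)ds=L(m)-\frac{\kappa(m)(1-m)}{2(1+m)t}+o(1/t).$$

Subtracting this from $L(p)$ gives (11). ■

For $m\ge0$, definition (3) says that $2\eta_\omega+1-m=c(1+m)/\kappa(m)$. So for $\omega$ the increment (11) is $(c+o(1))/(2t)$. By (7) and (9), the regret of $\omega$ after $k$ pairs is

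$$F_k(Z)-c\ln Z_k=\frac c2\ln(2k)+C^*+o(1).$$

Consequently, for each $\epsilon>0$,

$$\text{on $k\ge\epsilon T$ pairs followed by a run, $\omega$ has regret }\ \frac c2\ln T+C^*+o(1), \tag{13}$$

uniformly in $k$, where $T$ is the total length.

**Proof of the upper bound in Theorem 1:** To control longer runs we modify the tails of $\omega$. For $r\ge1$, let $\omega_r$ be the even density with $(\ln\omega_r)'=\max\{(\ln\omega)',-r\}$ on $[0,1)$. Let $C_r$ be the constant (6) computed from $\omega_r$. As $r\to\infty$, the function $\omega_r/\omega_r(0)$ decreases to $\omega/\omega(0)$. Hence $C_r\to C^*$, by (5) and dominated convergence.

Fix $r$, and consider $k$ pairs followed by a run of $+1$'s. The logarithmic derivative of $\omega_r$ is bounded, so (12) gives $p-m=O(1/t)$ at all states. A step of the run increases the regret by at most $L(p)-L(m')$, where $m'$ is the new empirical mean. Here $p-m'=O(1/t)$, and both numbers are $1-O((k+1)/t)$. Since $\kappa(1)=0$, there is a constant $B$ such that the increase is at most $c/(4t)$ whenever $t\ge B(k+1)$.

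If $k$ stays bounded as $T\to\infty$, the regret is therefore at most $\frac c4\ln T+O(1)$. If $k\to\infty$, we apply Lemma 3 until time $B(k+1)$, using $\eta_{\omega_r}\le\eta_\omega$ on $[0,1)$. The regret is then at most $\frac c2\ln T+C_r+o(1)$. By Lemma 1 this bounds $R(\omega_r,T)$, and we let $r\to\infty$. ■

## 4 The lower bound

A prior that depends on $T$ may be irregular at every scale, so Laplace's method does not apply to it. Instead we compare it with $\omega$ on the sequences in (13). Each sequence gives an inequality that is linear in $\ln(A/A^*)$. Suitable averages of these inequalities give $A_j\ge Z_j$ in the limit, and Lemma 2 then applies.

Put

$$V_n=\sum_{k<n}e_k+c\ln A_n,\qquad N=\lfloor\sqrt T\rfloor.$$

Multiplying the prior by a constant leaves its predictions unchanged, and shifts all the $V_n$ by the same amount.

**Lemma 4** *Assume conditions 1 and 2, and fix $\beta\ge0$. Along a sequence $T\to\infty$, let $\mu_T$ be priors with*

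$$R(\mu_T,T)\le\frac c2\ln T+C^*-\beta+o(1).$$

*Assume that the priors are symmetric or that the loss is the square loss. Scale $\mu_T$ so that $V_N=F^*-\beta$. Then:*

*(a) There is a constant $c_0>0$ such that, for large $T$, $A_j\ge c_0/\sqrt{j+1}$ for all $j\le N$.*

*(b) For every fixed $j\ge0$ and every odd continuous function $h$ on $[-1,1]$,*

$$\liminf_T\int e^{h(\theta)}(1-\theta^2)^j\,d\mu_T(\theta)\ge Z_j.$$

**Proof:** *Step 1: the pairs.* The sequence of $\lfloor T/2\rfloor$ pairs, with one more outcome if $T$ is odd, shows that $\sum_{k<\lfloor T/2\rfloor}e_k=O(\ln T)$. By (7) or (8), $e_k$ is at least a positive constant times $M_k$. As $M_k$ is nonincreasing,

$$M_k=O\big((\ln T)/k\big)\qquad\text{for }1\le k\le T/2.$$

Also $e_k-cY_k=O(M_k^2)$ when $M_k$ is small. Since $V_{k+1}-V_k=e_k-cY_k$, we get

$$V_k=F^*-\beta+o(1)\qquad\text{uniformly for }N\le k\le T/2. \tag{14}$$

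*Step 2: one inequality for each run.* Fix $\epsilon>0$. Take $k\ge\epsilon T$ pairs, each in its worse order, followed by a run of length $n=T-2k\ge1$. We treat a run of $+1$'s; the other sign is identical.

Let $d(t,S)=\ln(A(t,S)/A^*(t,S))$. At the state $(2k+i,i)$, let $d_i$ be the value of $d$, and let $p_i$ and $q_i$ be the predictions of $\mu_T$ and $\omega$. Both predictions are nondecreasing in $i$, and $q_0=0$. By (4),

$$L(p_i)-L(q_i)+\kappa(q_i)(d_{i+1}-d_i)=\int_{q_i}^{p_i}\frac{\kappa(q_i)-\kappa(s)}{1+s}\,ds. \tag{15}$$

The right side is nonnegative if $p_i\ge0$, which always holds for a symmetric prior. For the square loss and $p_i<0$, it is at least $-\int_{p_i}^02s^2(1+s)^{-1}ds$. In that case $|p_i|\le|p_0|\le\sqrt{M_k}$. So in both cases the right sides of (15) sum to at least $-O(TM_k^{3/2})=-o(1)$.

On the pairs, the loss of $\mu_T$ exceeds that of $\omega$ by $V_k-F_k(Z)-cd_0$. We add (15) over the run and sum by parts. The excess on the whole sequence is at least

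$$V_k-F_k(Z)-c\sum_{i=1}^n\nu_id_i-o(1),$$

where

$$\nu_i=\frac{\kappa(q_{i-1})-\kappa(q_i)}c\quad(i<n),\qquad\nu_n=\frac{\kappa(q_{n-1})}c.$$

The $\nu_i$ are nonnegative and sum to one. By (13) and the hypothesis, the excess is at most $-\beta+o(1)$. With (14) this gives

$$\sum_i\nu_id_i\ge-o(1), \tag{16}$$

uniformly over $k\ge\epsilon T$ and both signs.

*Step 3: averaging.* Choose $n\equiv T\pmod 2$ from some distribution on $[1,(1-2\epsilon)T]$. Choose the sign of the run by a fair coin, and choose $i$ according to $\nu$. This selects a random state. Denote its law by $\pi(t,S)$, and note that a selected state determines $n$, the sign and $i$.

The law $\pi$ is symmetric in $S$, so $h(m)$ has mean zero. By (16) and Jensen's inequality, $E_\pi e^{d+h(m)}\ge1-o(1)$.

Let $P_l(S|\theta)$ be the probability that $l$ flips of the coin $\theta$ sum to $S$. For $j\le N$ we can write

$$e^{d(t,S)}=\frac{\int P_{t-2j}(S|\theta)(1-\theta^2)^j\,d\mu_T}{Q_j(t,S)},\qquad Q_j(t,S)=\int P_{t-2j}(S|\theta)(1-\theta^2)^j\omega(\theta)\,d\theta.$$

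Hence

$$\int K(\theta)(1-\theta^2)^j\,d\mu_T\ge1-o(1), \tag{17}$$

where

$$K(\theta)=\sum_t\sum_SP_{t-2j}(S|\theta)\,G(t,S),\qquad G(t,S)=\frac{\pi(t,S)\,e^{h(m)}}{Q_j(t,S)}.$$

We need two estimates to bound $K$. First, $\int_{-1}^1P_l(S|\theta)\,d\theta=2/(l+1)$, and the normalized integrand has mean $S/(l+2)$ and variance at most $1/l$. Second, (10) gives $q_i-q_{i-1}=(1-|m|+o(1))/t$. Therefore, at selected states with $t<T$,

$$\nu_i=\frac{|\kappa'(m)|(1-|m|)+o(1)}{ct}. \tag{18}$$

*Step 4: proof of (a).* Take $h=0$ and $\delta=1/(2\sqrt{j+1})$. Let $n$ be uniform on its admissible values in $[1,\delta T]$. We may use $\epsilon=1/4$ for every $j$, and all selected states have $|m|\le\delta$.

Uniformly in $j\le N$ we have $T^{-1/2}=o(\delta)$. So at least half the mass of the normalized $P_{t-2j}(S|\cdot)$ lies in $|\theta|\le1.2\delta$. On that interval $(1-\theta^2)^j\omega(\theta)$ is bounded below by a positive constant. Thus $1/Q_j=O(T)$.

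We have $\pi(T,S)=O(1/(\delta T))$, and by (18), $\pi(t,S)=O(1/(\delta T^2))$ for $t<T$. It follows that

$$K\le\sum_t\max_SG(t,S)=O(1/\delta).$$

Now (17) gives (a).

*Step 5: proof of (b).* Fix $j$. Let $\lambda$ be a continuous probability density with compact support in $(0,1)$, and put $\Lambda(z)=\int_z^1\lambda$. Choose $n$ with probability proportional to $\lambda(n/T)$.

At the selected states, $Q_j=(2/t)\big((1-m^2)^j\omega(m)+o(1)\big)$ and $n/T=1-(t/T)(1-|m|)$. Write $g(m)=e^{h(m)}/\big(2c(1-m^2)^j\omega(m)\big)$. Then, uniformly,

$$G(T,S)=g(m)\,\lambda(|m|)\,\kappa(m)+o(1),$$

$$T\,G(t,S)=g(m)\,\lambda\Big(1-\frac tT(1-|m|)\Big)\,|\kappa'(m)|\,(1-|m|)+o(1)\qquad(t<T).$$

The main terms are continuous in $(t/T,m)$. They vanish, as does $G$, when $t/T$ is near $0$ or $|m|$ is near $1$. We apply Chebyshev's inequality to the sum over $S$, and recognize the sum over $t$ as a Riemann sum. This gives, uniformly in $\theta\in[-1,1]$,

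$$K(\theta)\to g(\theta)\big[\lambda(|\theta|)\kappa(\theta)+\Lambda(|\theta|)|\kappa'(\theta)|\big]. \tag{19}$$

The bracket equals $-(\kappa\Lambda)'(|\theta|)$.

Now put $W_j(z)=\int_z^1(1-s^2)^j\omega(s)\,ds$ and $\Lambda_j=2cW_j/(Z_j\kappa)$. The ratio $W_j/W_0$ is nonincreasing, because it is the average of a nonincreasing function over $[z,1]$. By condition 2, $\Lambda_j$ therefore decreases from $1$ to $0$, and $\lambda_j=-\Lambda_j'$ is a continuous probability density on $(0,1)$. For $\lambda=\lambda_j$, the right side of (19) would be exactly $e^{h(\theta)}/Z_j$.

For any $\epsilon'>0$, cutting off $\lambda_j$ near $0$ and $1$ and renormalizing gives an admissible $\lambda\le(1+\epsilon')\lambda_j$. For this choice $K\le(1+\epsilon'+o(1))\,e^h/Z_j$. We substitute in (17) and let $\epsilon'\to0$. ■

**Proof of the lower bound and of convergence in Theorem 1:** Take priors as in Lemma 4. Pass to a subsequence on which $A_k\to a_k\in[Z_k,\infty]$ for every $k$.

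By (a), the integrand of $F_N(A)$ is at least $-O(1)-\frac12\max\{0,\ln(1/s)\}$. This is $\sigma$-integrable, since $\sigma$ has a bounded density near $0$. Part (a) also shows that, for fixed $s$, the terms $ks+\ln A_k$ with $k\le N$ tend to infinity with $k$, uniformly in $T$. Fatou's lemma therefore gives

$$\liminf_TF_N(A)\ge F(a). \tag{20}$$

For symmetric priors, (7) and (9) give $F_N(A)=V_N=F^*-\beta$. Thus $F^*-\beta\ge F(a)\ge F^*$. So $\beta=0$, which is the lower bound.

By Lemma 2 we also have $a=Z$. Hence the mass and all the even moments of $\mu_T$ converge to those of $\omega$, while the odd moments vanish. This holds along a subsequence of any subsequence, which proves weak convergence. ■

## 5 Square loss

For $\kappa=2(1-s^2)$, partial fractions turn (3) into $\omega(\theta)\propto u(|\theta|)$, where

$$u(s)=(1+s)^{-5/8}(1-s)^{-7/8}\exp\left(-\frac s{4(1-s)}\right). \tag{21}$$

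This is the density (2). Put $I_k=\int_0^1(1-s^2)^ku(s)\,ds$, so that $M_k^*=1-I_{k+1}/I_k$. Then (6) becomes

$$C^*=\ln\frac{2I_0^2}\pi-\sum_{k\ge0}\psi(M_k^*),\qquad\psi(M)=-2\ln(1-M)-2M-M^2. \tag{22}$$

In this case we can drop the assumption of symmetry, and the tails of $\omega$ need no modification.

**Theorem 2** *For the loss $(x-p)^2$ with $x=\pm1$, both $R(\omega,T)$ and the infimum of $R(\mu,T)$ over all priors equal*

$$\ln T+C^*+o(1),\qquad\text{where }-0.573<C^*<-0.561.$$

*Any probability measures $\mu_T$ with $R(\mu_T,T)\le\ln T+C^*+o(1)$ converge weakly to $\omega$.*

The proof is in Appendices B and C. Dividing by four gives (1), with $C_B=C^*/4$.

## 6 Comparison to other algorithms

In the present units, the min-max algorithm of [9] has regret at most $\ln T-\ln\ln T+o(1)$. By Theorem 2, every Bayes algorithm is worse by at least $\ln\ln T-O(1)$, even if its prior is chosen with knowledge of $T$.

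The comparison with EW is closer. For the uniform prior and the learning rate of [2], put

$$U_t(S)=-2\ln\left(\frac12\int_{-1}^1e^{S\theta-t\theta^2/2}\,d\theta\right),\qquad g_x=1+U_{t+1}(S+x)-U_t(S).$$

At the state $(t,S)$, EW may predict any $p$ that satisfies $(x-p)^2\le g_x$ for both $x=\pm1$. Such a $p$ always exists [10, 5]. *Vovk's rule* [10, 11] is $p=(g_{-1}-g_1)/4$. *Freund's rule* [2, Equation (12)] is $p=\sqrt{g_{-1}}-1$.

**Theorem 3** *For the loss $(x-p)^2$ with $x=\pm1$, the worst-case regret of EW with the uniform prior is:*

*(a) at most $\ln T-0.584$ for all large $T$, under Vovk's rule;*

*(b) at least $\ln T+\ln(8/\pi)-o(1)$, under Freund's rule.*

*Hence, for all large $T$, the first version is strictly better than every Bayes algorithm, and the second is strictly worse than the Bayes algorithm with prior $\omega$.*

The proof is in Appendix D. The bounds of [2] do not suffice for (a). Their best constant is $-\ln(\pi/2)\approx-0.452$ in these units, which the prior $\omega$ already beats.

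## 7 Conclusions and open problems

For the square loss, the choice of prior can improve the worst-case regret $\frac14\ln T$ of the Bayes algorithm by only an additive constant. We have found that constant and the unique fixed prior that attains it. For the log loss, by contrast, Bayes algorithms reach the min-max regret up to $o(1)$.

Three questions remain. We do not know whether asymmetric priors can help for the other losses in Theorem 1. We do not know the optimal prior when condition 2 fails. Finally, for larger alphabets one would need a replacement for Lemma 1, which uses the ordering of the line.

## References

[1] A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Manuscript, 2005.

[2] Y. Freund. Predicting a binary sequence almost as well as the optimal biased coin. Manuscript of April 3, 1996. Also in *Proceedings of COLT*, 1996.

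[3] R. Frongillo, H. Luo, N. A. Mehta and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

[4] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[5] D. Haussler, J. Kivinen and M. K. Warmuth. Tight worst-case loss bounds for predicting with expert advice. In *EuroCOLT '95*, pages 69–83, 1995.

[6] Y. Lewi, H. Kaplan and Y. Mansour. Thompson sampling for adversarial bit prediction. arXiv:1906.09059, 2019.

[7] D. Ryabko. On asymptotic and finite-time optimality of Bayesian predictors. *Journal of Machine Learning Research*, 20, 2019.

[8] M. J. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17:1856–1879, 1989.

[9] E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. In *Proceedings of COLT*, pages 100–106, 2000.

[10] V. Vovk. Aggregating strategies. In *Proceedings of COLT*, pages 371–383, 1990.

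[11] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.

[12] Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46:431–445, 2000.

## A Verification of the conditions

Let $\kappa=c(1-s^2)^\gamma$ with $0<\gamma\le1$. Condition 1 is clear. Put $W(z)=\int_z^1\omega$ and $\chi=-\kappa'/\kappa=2\gamma s/(1-s^2)$. The rapid decay of $\omega$ gives $W/\kappa\to0$.

The ratio $W/\kappa$ is nonincreasing if $W\le\omega/\chi$. This follows by integration from $(\omega/\chi)'\le-\omega$, which is equivalent to

$$\frac{(2\gamma-1)s}{1-s^2}\le\frac1s+\frac{(1-s^2)^{-\gamma}-1}{2(1-s)}.$$

If $s^2\le1/2$, the first term on the right suffices. Otherwise the second suffices, because $2^\gamma-1\ge\max\{0,2\gamma-1\}$.

## B Estimates for the square-loss prior

Numerical integration of (21) gives, to three decimal places,

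$$I_0=0.957,\qquad I_1=0.694,\qquad I_2=0.559.$$

Allowing an error of $0.0005$ in each,

$$0.2739<M_0^*<0.276,\qquad0.193<M_1^*<0.197.$$

Differentiating (21) gives

$$(1-\theta^2)\frac{\omega'(\theta)}{\omega(\theta)}=\theta-H(\theta),\qquad H(\theta)=\frac{\theta|\theta|}{2(1-|\theta|)}. \tag{23}$$

Integrating the derivative of $\theta(1-\theta^2)^{k+1}\omega$ shows that, at the state $(2k,0)$,

$$(2k+2)M_k^*=1-E[\theta H(\theta)]\le1.$$

We use this bound for $k\ge2$, together with $\psi(M)\le0.8M^3$ for $M\le1/6$. The result is

$$\sum_k(M_k^*)^2<0.214,\qquad0.0228<\sum_k\psi(M_k^*)<0.0316. \tag{24}$$

Substitution in (22) gives $-0.573<C^*<-0.561$.

By (23), $\omega$ increases on $[0,2/3]$ and decreases on $[2/3,1]$. Also $\omega(0)=1/(2I_0)>1/2$. So $\omega-1/2$ changes sign exactly once on $[0,1]$, from positive to negative. Therefore

$$Z_k\ge\int_0^1(1-s^2)^k\,ds=\frac{\sqrt\pi\,\Gamma(k+1)}{2\,\Gamma(k+3/2)}\ge\frac{\sqrt\pi}{2\sqrt{k+1}}. \tag{25}$$

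## C Proof of Theorem 2

**The prior $\omega$ attains the bound.** By Lemma 1, it is enough to consider $k$ pairs followed by a run of $+1$'s. At a state of the run, integrate the derivative of $(1+\theta)^{t-k+1}(1-\theta)^{k+2}\omega$. By (23),

$$(t+2)E(1-\theta)^2=(2k+3)E(1-\theta)+E[(1-\theta)H(\theta)].$$

The last term is at most $1/2$. By Jensen's inequality, $y=1-p$ satisfies $(t+2)y^2\le(2k+3)y+1/2$. Hence

$$y\le\frac{2k+3}{t+2}+\frac1{\sqrt{2(t+2)}},\qquad y^2\le\frac{(2k+3)^2}{(t+2)^2}+\frac1{t+2}.$$

If $k$ stays bounded, the first inequality bounds the regret by $\frac12\ln T+O(1)$.

Suppose that $k\to\infty$. The loss of the best coin is $4k-4k^2/t$. By the second inequality, a step of the run increases the regret by at most

$$\frac1{t+2}+\frac{12k+9}{t(t+1)}.$$

Fix an integer $B>2$. We use (13) until time $\min(T,Bk)$, and this bound afterwards. The regret is at most $\ln T+C^*+12/B+o(1)$. As $B$ is arbitrary, $R(\omega,T)\le\ln T+C^*+o(1)$.

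**Arbitrary priors.** Take $\mu_T$ and $\beta$ as in Lemma 4, and pass to a subsequence on which $A_k\to a_k\in[Z_k,\infty]$. We must show that $\beta=0$ and $\mu_T\to\omega$.

The difficulty is that asymmetry can make $e_k$ smaller than $f(Y_k)$. We show that asymmetry also forces $a_0>1$, and that this costs more than it saves. Put $\xi=1-1/a_0\in[0,1]$ and $\tilde a=(a_0,Z_1,Z_2,\dots)$. The sequence $\tilde a$ is log-convex, and $\tilde a\le a$.

*Step 1: a bound on $\xi$.* Let $F^{(1)}$ be defined like $F$, with the measure $2e^{-s}ds$ in place of $\sigma$. The proofs of (9) and (20) apply to it, with $2(1-e^{-y})$ in place of $f(y)$. Since $e_k\ge2M_k$, we get

$$F^*-\beta\ge F^{(1)}(a)\ge F^{(1)}(\tilde a)=F^*-\sum_k(M_k^*)^2+2Z_1\xi.$$

If $a_0=\infty$, the last equality holds by monotone convergence. By (24) and $Z_1>0.724$, it follows that $\xi<0.15$.

The masses of the $\mu_T$ are thus bounded. We may assume that they converge weakly to a measure $\mu$, whose sequence $(A_k)$ is $a$. From now on $M_k$, $Y_k$, $e_k$ and $\bar p_k$ refer to $\mu$. By (25),

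$$a_k/a_0\ge0.75/\sqrt{k+1}. \tag{26}$$

*Step 2: passing to the limit.* For each $\mu_T$ we have $V_N=2\ln A_0+\sum_{k<N}(V_{k+1}-V_k)$. By (5), (8) and Lemma 4(a), the terms of this sum are $O((\ln k)^2/k^2)$ for large $k$, uniformly in $T$. Dominated convergence gives

$$F^*-\beta=F(a)-\sum_k\big(f(Y_k)-e_k\big). \tag{27}$$

Replacing $Z$ by $\tilde a$ changes only the first term of (9). It replaces $M_0^*$ by $M_0^*+Z_1\xi$, where $Z_1=1-M_0^*$. Hence

$$F(a)\ge F(\tilde a)\ge F^*+2\big(1-(M_0^*)^2\big)\xi\ge F^*+1.84\,\xi. \tag{28}$$

*Step 3: the saving on one pair.* Write $M=M_k$, $P=|\bar p_k|$ and $M'=(M-P^2)/(1-P)$. By (8) the saving $f(Y_k)-e_k$ is $M^2-M'^2$. Also $M-M'=P(P-M')$. If the saving is positive, then $M'<M$ and $M'<P\le\sqrt M$, and the saving equals

$$P^2(1-M'/P)(M+M').$$

This is at most $2MP^2$. With $z=M'/\sqrt M$, it is also at most $P^2\sqrt M(1-z)(\sqrt M+z)$. Thus

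$$f(Y_k)-e_k\le\rho(M_k)\,\bar p_k^{\,2},\qquad\rho(M)=\min\left\{2M,\ \tfrac14\sqrt M(1+\sqrt M)^2\right\}. \tag{29}$$

Put $n=k+1$ and $b_n=0.3+\frac12\ln(n+1)$. By (5) and (26), $M_k\le b_n/n$. We claim that

$$\sqrt n\,\rho(M_k)\le0.67. \tag{30}$$

For $n\ge44$ we use $2b_n/\sqrt n\le2b_{44}/\sqrt{44}<0.67$. For smaller $n$ we use the second term of $\rho$. Since $b_n$ increases and $b_n/n$ decreases, on a range $n_1\le n\le n_2$ the left side of (30) is at most $\frac14\sqrt{b_{n_2}}\big(1+\sqrt{b_{n_1}/n_1}\big)^2$. This is below $0.66$ on each of the ranges $\{1\}$, $\{2\}$, $[3,4]$, $[5,8]$, $[9,18]$ and $[19,43]$.

*Step 4: the total saving.* Let $\tau$ be the sum of $\mu$ and its reflection. Put $\varphi=d\mu/d\tau$ and $\tilde\varphi(\theta)=\varphi(-\theta)$, and define

$$D_k=\frac12\int(1-\theta^2)^k\big(\sqrt\varphi-\sqrt{\tilde\varphi}\big)^2\,d\tau.$$

Lemma 4(b) with $j=0$ gives $\int e^h\varphi\,d\tau\ge1$ for all odd continuous $h$. By approximation, the same holds for all bounded odd measurable $h$. Taking truncations of $\frac12\ln(\tilde\varphi/\varphi)$ gives $\int\sqrt{\varphi\tilde\varphi}\,d\tau\ge1$. Therefore

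$$D_0\le a_0-1=a_0\xi.$$

We have $a_k\bar p_k=\frac12\int\theta(1-\theta^2)^k(\varphi-\tilde\varphi)\,d\tau$. Factoring $\varphi-\tilde\varphi$ as a difference of squares, the Cauchy–Schwarz inequality gives

$$\bar p_k^{\,2}\le2(D_k-D_{k+1})/a_k.$$

Combining this with (26), (29) and (30),

$$\sum_k\big(f(Y_k)-e_k\big)\le\frac{2\cdot0.67}{0.75}\cdot\frac{D_0}{a_0}\le1.79\,\xi.$$

Now (27) and (28) give $-\beta\ge0.05\,\xi$, so $\beta=\xi=0$. Then $D_0=0$, which means that $\mu$ is symmetric. Equation (27) becomes $F(a)=F^*$, and Lemma 2 gives $a=Z$. Hence $\mu$ has the same moments as $\omega$, and equals it. ■

## D Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. Then $U_0(0)=0$, and for $t\ge1$,

$$U_t(S)=-\frac{S^2}t+\ln\frac{2t}\pi-2\ln\Pi_t(S),\qquad\Pi_t(S)=\Phi\Big(\frac{t-S}{\sqrt t}\Big)+\Phi\Big(\frac{t+S}{\sqrt t}\Big)-1. \tag{31}$$

The loss of the best coin is $T-S_T^2/T$.

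Freund's rule pays exactly $g_{-1}$ whenever the outcome is $-1$. On the constant sequence of $-1$'s its regret is therefore $U_T(-T)+T=\ln(8T/\pi)+o(1)$. This proves (b).

Vovk's rule pays $g_x-s_t(S)$ for both outcomes, where

$$s_t(S)=\frac{g_1+g_{-1}}2-1-\Big(\frac{g_{-1}-g_1}4\Big)^2. \tag{32}$$

Its prediction lies in $[-1,1]$, because $|\partial U_t/\partial S|\le2$. If $s_t(S)$ were negative, an admissible prediction would have smaller loss than this one on both outcomes, which is impossible. So $s_t(S)\ge0$. The regret is exactly

$$\ln\frac{2T}\pi-2\ln\Pi_T(S_T)-\sum_{t<T}s_t(S_t). \tag{33}$$

Suppose first that $T-|S_T|\ge T^{2/3}$. Then $\Pi_T(S_T)=1-o(1)$. The table gives $10^4s_t(S)$ for all states with $t\le7$, evaluated from (31) and (32) to within one unit.

| $t$ | $S=0$ or $\pm1$ | $\pm2$ or $\pm3$ | $\pm4$ or $\pm5$ | $\pm6$ or $\pm7$ |
|---|---|---|---|---|
| 0 | 278 | | | |
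| 1 | 267 | | | |
| 2 | 189 | 276 | | |
| 3 | 183 | 272 | | |
| 4 | 126 | 201 | 260 | |
| 5 | 123 | 215 | 245 | |
| 6 | 85 | 140 | 220 | 230 |
| 7 | 83 | 158 | 219 | 216 |

Adding the row minima shows that $\sum_ts_t(S_t)\ge0.1326$ on every sequence. Since $\ln(\pi/2)>0.4515$, the regret (33) is at most $\ln T-0.5841+o(1)$.

Now suppose that $T-|S_T|<T^{2/3}$. Then $|S_t|/t\ge1/2$ for all $t\ge2T^{2/3}$. We have $g_x=-2\ln E\,e^{-(x-\theta)^2/2}$, where $\theta$ is normal with mean $S/t$ and variance $1/t$, conditioned on $[-1,1]$. This interval contains the center of the normal distribution. So the conditioned law has mean $\bar\theta=S/t+O(t^{-1/2})$, variance $v=\Theta(1/t)$, and third absolute central moment $O(t^{-3/2})$, uniformly in $S$. Taylor expansion about $\bar\theta$ gives

$$g_x=(1-v)(x-\bar\theta)^2+v+O(t^{-3/2}),\qquad s_t(S)=\bar\theta^{\,2}v+O(t^{-3/2}).$$

The sum in (33) is therefore at least a positive constant times $\ln T$. Since $\Pi_T(S_T)\ge\Phi(2)-1/2$, the regret minus $\ln T$ tends to $-\infty$ uniformly over these sequences. This proves (a). The final statement of the theorem follows from Theorem 2. ■
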